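# A sharp speed limit for collective oscillations in populations of inhibitory quadratic integrate-and-fire neurons with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for the period of collective oscillations in the exact firing-rate equations of globally coupled, inhibitory quadratic integrate-and-fire neurons. If the input currents follow a Lorentzian of center $\bar\eta$ and half-width $\Delta$, every nonconstant periodic solution with positive firing rate has period larger than $\pi\tau/\sqrt{\bar\eta-\sqrt3\,\Delta}$, where $\tau$ is the membrane time constant. Thus more than five sixths of the neurons, if uncoupled, must fire faster than the rhythm. The bound holds at any amplitude, for any strength of inhibition and any distribution of delays. Periodic solutions with a single delay come arbitrarily close to it.

---

Networks of inhibitory neurons are a standard explanation for fast brain rhythms [1,2]. A volley of spikes silences the network after a synaptic latency, and a new volley follows when the inhibition wears off. This picture suggests that faster rhythms can be obtained by shortening the latency and strengthening the synapses.

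The question can be posed exactly for quadratic integrate-and-fire (QIF) neurons, whose infinite populations obey closed firing-rate equations (FREs) [3]. With delayed inhibition, Pazó and Montbrió [4] found quasiperiodic partial synchronization (QPS), a period-doubling cascade and collective chaos, with counterparts at weak heterogeneity. Their symmetric cycles have period $2D/m$, where $D$ is the delay and $m$ is odd, and they related this to rhythms near 100 Hz. For identical neurons, their Hopf boundaries lie at inhibitory coupling only when the emerging oscillation is slower than a free neuron.

Later work treated heterogeneous populations with a fixed delay [5], exponential synapses [6] and distributed delays [7], as well as identical theta neurons with distributed delays [8]. These studies obtain collective frequencies from local bifurcation analysis, special solutions or simulation. Since subcritical bifurcations and coexisting attractors occur [4,5], such results do not limit the frequency of a general oscillation. To our knowledge, no limit valid at all amplitudes has been established.

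In this Letter we determine the optimal limit. The proof regards a periodic synaptic input as the potential of a Hill equation. It shows that, at high frequency, the firing rate is always strictly less modulated than the inhibition that drives it, so the feedback loop cannot close.

The membrane potentials obey
$$
\tau\dot V_j=V_j^2+\eta_j+J\tau\int_0^\infty r(t-s)\,\kappa(ds), \tag{1}
$$
with a spike and a reset from $+\infty$ to $-\infty$. Here $r$ is the population firing rate, $J<0$, and $\kappa$ is a probability measure on $[0,\infty)$. The model of Ref. [4] has $\kappa$ concentrated at $D$; other choices describe synaptic kinetics or dispersed delays. An uncoupled neuron with $\eta_j>0$ has interspike interval $\pi\tau/\sqrt{\eta_j}$. We measure time in units of $\tau$. For Lorentzian currents, the FREs for $r$ and the mean voltage $v$ are [3,4]
$$
\dot r=\frac{\Delta}{\pi}+2rv,\qquad
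\dot v=v^2+\bar\eta-\pi^2r^2-q,\qquad
q(t)=|J|\int_0^\infty r(t-s)\,\kappa(ds). \tag{2}
$$

**Theorem.** *Let $\Delta\ge0$.*

*(i) For every $J<0$ and every $\kappa$, any nonconstant $T$-periodic solution of Eqs. (2) with $r>0$ satisfies*
$$
\left(\frac{\pi}{T}\right)^2<\bar\eta-\sqrt3\,\Delta. \tag{3}
$$

*(ii) Let $T>0$ satisfy (3). If $\Delta=0$, assume also $T<\pi\sqrt{2/\bar\eta}$. Then, for some $J<0$ and some single delay $D>0$, Eqs. (2) have a solution with $r>0$ and minimal period $T$.*

For $\Delta>0$, the fraction of currents above $\bar\eta-\sqrt3\Delta$ is $\frac12+\frac1\pi\arctan\sqrt3=\frac56$. This gives the interpretation stated in the abstract.

We begin with (ii), which explains the constant. Label the fixed point $(r_*,v_*)$ by $s=v_*^2-\pi^2r_*^2$. Then $2\pi r_*v_*=-\Delta$ and $|J|r_*=\bar\eta+s$. Every $s>-\bar\eta$ is allowed if $\Delta>0$, while $\Delta=0$ also requires $s<0$. The characteristic function is
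$$
\chi(\lambda)=p(\lambda)+2(\bar\eta+s)e^{-\lambda D},\qquad p(\lambda)=(\lambda-2v_*)^2+4\pi^2r_*^2,
$$
and $|p(i\Omega)|^2=(\Omega^2+4s)^2+16\Delta^2$. With $\Omega=2\pi/T$ and $s_0=(\bar\eta-\Omega^2)/3$,
$$
4(\bar\eta+s)^2-|p(i\Omega)|^2=\tfrac13(4\bar\eta-\Omega^2)^2-16\Delta^2-12(s-s_0)^2. \tag{4}
$$
Under (3), this has a simple zero $s>s_0$, at which $\bar\eta+s$ and $\Omega^2+4s$ are positive. For $\Delta=0$ the zero is $\bar\eta-\Omega^2/2$, which is negative by assumption.

Choose $D>0$ so that $\chi(i\Omega)=0$. There are no resonances, because $\chi(0)>0$ and $|p(in\Omega)|>|p(i\Omega)|$ for $n\ge2$. The map $(s,D)\mapsto\chi(i\Omega)\in\mathbb C$ has invertible derivative: $D$ changes the relative phase of its two terms, and $s$ changes their relative modulus.

Now seek a $T$-periodic deviation from the fixed point of the form $\epsilon(e+g)$. Here $e$ is a real critical mode, and $g$ lies in a complement of the two-dimensional kernel. After division by $\epsilon$, the equation is a $C^1$ map from $C^1$ periodic functions and parameters to continuous periodic functions. Its derivative in $(g,s,D)$ at $\epsilon=0$, $g=0$ is invertible by the two facts above. The implicit function theorem proves (ii).

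We turn to (i). Rescale time so that $T=\pi$, which multiplies $\bar\eta$ and $\Delta$ by $(T/\pi)^2$. We must show that a $\pi$-periodic solution is constant whenever
$$
E_0:=\bar\eta-\sqrt3\,\Delta\le1 .
$$
Let $\langle\cdot\rangle$ denote the mean over a period. For a positive function $g$, the product $\langle g\rangle\langle1/g\rangle$ is at least one, with equality only for constants. We use it to measure the modulation of the input and of the output:
$$
P=\langle q\rangle\langle1/q\rangle,\qquad Y=\langle r\rangle\langle1/r\rangle .
$$
Jensen's inequality applied to the last of Eqs. (2) gives
$$
P\le Y. \tag{5}
$$
Besides $q>0$, this is all that we use about the synapses.

The variable $w=v+i\pi r$ obeys $\dot w=w^2+z-q$, with $z=\bar\eta+i\Delta$. This is the Riccati form of Hill's equation $-\ddot\psi+q\psi=z\psi$. We need the following classical facts [9–11].

- For $\operatorname{Im}\zeta>0$, the equation $\dot w=w^2+\zeta-q$ has exactly one $\pi$-periodic solution with $\operatorname{Im}w>0$. The quasimomentum $k(\zeta)=-i\langle w\rangle$ maps the upper half-plane conformally onto the first quadrant with vertical slits. Hence $F=k^2$ maps the upper half-plane injectively into itself.
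- Let $\lambda_1$ be the lowest antiperiodic eigenvalue, so that $\lambda_1\ge1+\min q>1$. The function $F$ continues analytically across $(-\infty,\lambda_1)$. There it is real and smaller than one, and $F(E)/E\to1$ as $E\to-\infty$.
- For $E<\lambda_1$, the Floquet solutions are $\sqrt f\exp(\pm ik\int dt/f)$. Here $f>0$ is $\pi$-periodic, depends smoothly on $E$, and satisfies $\langle1/f\rangle=1$.

With $\rho=\sqrt f$, substitution in Hill's equation gives
$$
q=E+\ddot\rho/\rho-F(E)/f^2. \tag{6}
$$
Thus $F(E)=\langle(E-q)\rho^2-\dot\rho^2\rangle$. By (6), this expression is stationary under variations that preserve $\langle1/f\rangle$, so $F'(E)=\langle f\rangle$. From now on $f$ is taken at $E=1$, and
$$
X=F'(1)=\langle f\rangle\langle1/f\rangle=1+x .
$$
Physically, $1/f$ is the normalized response to $q$ of neurons whose free period is exactly $T$, continued analytically if the inhibition silences them. We compare both $Y$ and $P$ with this response, through the function
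$$
\Psi(x)=\begin{cases}1+4x-\dfrac{6x^2}{1+8x},&0\le x\le\frac14,\\[2mm] 1+\frac72x,&\frac14<x\le2,\\[1mm] 1+4x,&x>2.\end{cases}
$$

**Lemma 1.** *If $E_0\le1$, then $Y\le\Psi(x)$.*

**Lemma 2.** *For every smooth, positive, $\pi$-periodic $q$ with $x>0$, one has $P>\Psi(x)$.*

Both are proved in the Supplementary Material. If $x>0$, they give $Y<P$, contradicting (5). Hence $x=0$, and Lemma 1 gives $Y=1$. So $r$ is constant, and then so is $v$. This proves the theorem.

The result complements the estimate $1/(2D)$ for the frequency of QPS [4]. A rhythm of 100 Hz requires five sixths of the neurons to be driven above 100 Hz in the absence of inhibition, whatever the synapses. For $\tau=10$ ms this means $\bar\eta>\pi^2+\sqrt3\Delta$. The condition concerns the drive, and so is compatible with oscillations in which the coupled neurons fire sparsely [2,12]. The sign of the coupling is essential, since the excitatory Hopf boundaries of Ref. [4] reach arbitrarily high frequencies.

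Part (i) covers all periodic orbits with $r>0$, including period-doubled cycles and unstable orbits inside a chaotic attractor. Part (ii) asserts existence, and we have not determined the stability of those cycles. Whether a similar limit holds for the spectrum of an aperiodic solution remains open.

## Supplementary Material

### I. Proof of Lemma 1

The Herglotz representation of $F$ gives $F'(E)=1+\int(\lambda-E)^{-2}\mu(d\lambda)$, with $\mu\ge0$ supported in $[\lambda_1,\infty)$. Therefore $F'(E_0)\le X$, and $F'(E)\to1$ as $E\to-\infty$.

If $\Delta=0$, then $\exp(-\int w)$ and its conjugate are the Floquet solutions at $E_0$. Their product is proportional to $1/r$, so $Y=F'(E_0)\le X\le\Psi(x)$.

Let $\Delta>0$, and put
$$
K(\zeta,\zeta')=\frac{F(\zeta)-\overline{F(\zeta')}}{\zeta-\overline{\zeta'}} .
$$
Averaging $\dot r/r$ gives $2\langle v\rangle=-(\Delta/\pi)\langle1/r\rangle$, an identity familiar from Refs. [11,13]. It follows that $K(z,z)=Y$.

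**The kernel $\log K$ is positive semidefinite.** This is a form of Grunsky's inequality (see Ref. [14]), and we recall the reason. If $\sum\alpha_j=0$, the reproducing formula for the Dirichlet space of the upper half-plane reads
$$
\sup_{\iint|g'|^2\le\pi}\Big|\sum_j\alpha_jg(\zeta_j)\Big|^2=-\sum_{j,l}\alpha_j\bar\alpha_l\log\frac{\zeta_j-\bar\zeta_l}{i},
$$
where $g$ is holomorphic. Since $F$ is injective, $\iint|(g\circ F)'|^2\le\iint|g'|^2$. Replacing each $\zeta_j$ by $F(\zeta_j)$ therefore cannot increase the supremum, and $\sum\alpha_j\bar\alpha_l\log K(\zeta_j,\zeta_l)\ge0$. By continuity, real points below $\lambda_1$ are allowed. Sending an additional point to $-\infty$ removes the condition $\sum\alpha_j=0$.

**Two consequences.** The kernel $K-1=e^{\log K}-1$ is also positive semidefinite. Since $z-E_0=2\Delta e^{i\pi/6}$,
$$
Y-1=\operatorname{Im}\big[2e^{i\pi/6}(K(z,E_0)-1)\big]\le2\sqrt{(Y-1)x}.
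$$
Hence $Y\le1+4x$, which settles $x>2$.

Next put $L=\log K(z,E_0)$ and $\theta=\operatorname{Im}L\in(-\pi/6,5\pi/6)$. Then
$$
|L|^2\le\log Y\,\log X,\qquad \log Y=\operatorname{Re}L+g(\theta),\qquad g(\theta)=\log\big(2\sin(\tfrac\pi6+\theta)\big).
$$
Write $b=\sqrt3\,\theta$. For $0\le\theta\le\pi/3$, the inequality $\tan\theta\ge\theta$ gives
$$
\frac{dg}{db}\le\frac{1-b/3}{1+b}\le\frac1{(1+2b/3)^2}.
$$
Beyond $\pi/3$ the function $g$ decreases. So, for $\theta\ge0$ and any $0<\alpha\le1$,
$$
g\le\frac{3b}{3+2b}\le\alpha^2b+\tfrac32(1-\alpha)^2 .
$$
The last bound also holds for $\theta<0$, where $g\le b$. Consequently
$$
\log Y\le\sqrt{(1+3\alpha^4)\log Y\log X}+\tfrac32(1-\alpha)^2,
$$
and the arithmetic–geometric mean inequality yields
$$
\log Y\le(1+3\alpha^4)\log X+3(1-\alpha)^2. \tag{S1}
$$

**The range $\frac14<x\le2$.** The choices $\alpha=3/4$ and $\alpha=3/5$ give $Y\le1.207X^{1.95}$ and $Y\le1.62X^{1.4}$. The first bound is below $1+\frac72x$ at $X=5/4$ and $X=7/4$. The second is below it at $X=7/4$ and $X=3$. Convexity covers the intervals in between.

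**The range $x\le\frac14$.** Let $\xi=\log X$. The best choice in (S1) is $\alpha=1/(1+\epsilon)$, where $\epsilon(1+\epsilon)^2=2\xi$. The resulting bound vanishes at $\xi=0$ and has $\xi$-derivative $1+3\alpha^4$. It therefore suffices to show $1+3\alpha^4\le X\Psi'/\Psi$, that is,
$$
(1+\epsilon)^4\ge1+8x-\frac{20x^2(1+8x)}{1+12x+46x^2}.
$$
We have $\xi\ge x-x^2/2$. Also $\epsilon\le2x/(1+2x)$, because $\xi\le x$ and $(1+4x)^2\ge(1+2x)^3$. Hence
$$
(1+\epsilon)^4=1+8\xi-2\epsilon^2+\epsilon^4\ge1+8x-4x^2-\frac{8x^2}{1+4x}\ge1+8x-\frac{20x^2}{1+6x}.
$$
This is enough, since $(1+6x)(1+8x)\ge1+12x+46x^2$. ∎

### II. Proof of Lemma 2

Assume, for a contradiction, that $x>0$ and $P\le\Psi=\Psi(x)$. We bound $P$ from below by test functions. Those built from $f$ limit the effective inhibition $c=1-F(1)>0$. Once $c$ is limited, a second family of test functions gives the contradiction.

#### A. Identities and test functions

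Put
$$
u=1/f,\qquad \varphi=\int u\,dt,\qquad \delta=1+\ddot\rho/\rho-u^2,
$$
so that (6) becomes $q=\delta+cu^2$. Write
$$
a=\langle q\rangle,\qquad S=\operatorname{Var}f,\qquad m=\operatorname{Var}u,\qquad W=\tfrac14\langle\dot f^2\rangle .
$$
We use Wirtinger's inequalities: $\langle\dot g^2\rangle\ge4\operatorname{Var}g$ for $\pi$-periodic $g$, and $\langle|\dot g|^2\rangle\ge\langle|g|^2\rangle$ for $\pi$-antiperiodic $g$.

For $H\in C^1$, integration by parts gives
$$
\langle\delta\,H(f)\rangle=\langle(1-u^2)H\rangle-\tfrac14\langle u^2(2fH'-H)\dot f^2\rangle. \tag{S2}
$$
In particular,
$$
\begin{aligned}
A&:=\langle\delta\rangle=\tfrac14\langle u^2\dot f^2\rangle-m,\\
B&:=-\langle\delta f\rangle=\tfrac14\langle u\dot f^2\rangle-x,\\
\Gamma&:=\langle\delta f^2\rangle=X^2-1+S-3W,
\end{aligned}
$$
and
$$
a=c(1+m)+A,\qquad\langle qf\rangle=c-B,\qquad\langle qf^2\rangle=c+\Gamma .
$$
The antiperiodic inequality for $\rho e^{i\varphi}$ gives $B\ge0$. Applied to $e^{it}/\rho$ as a function of $\varphi$, it gives $A\ge0$. These are known facts: the planar Blaschke–Santaló inequality and the positivity of the Schwarzian action.

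Since $\operatorname{Cov}(f,u)=-x$, the Wirtinger and Cauchy–Schwarz inequalities give
$$
W\ge S\ge x^2/m,\qquad (m+A)W\ge(x+B)^2. \tag{S3}
$$
Define $M=a/c-1=m+A/c$. If $c\le c_1$ and $c_1\ge1$, then (S3) implies
$$
MW\ge x^2+(2xB+B^2)/c_1. \tag{S4}
$$
Finally, every real test function $h$ satisfies
$$
a\langle h\rangle^2\le P\langle qh^2\rangle. \tag{S5}
$$
Jensen's inequality gives $\langle\rho\rangle\ge1$, so the choice $h=\rho$ yields
$$
1\le\langle\rho\rangle^2\le\Pi\,(1-B/c),\qquad \Pi:=\frac{P}{1+M}. \tag{S6}
$$

#### B. A determinant inequality

The antiperiodic functions $y_1=\rho\cos(\varphi-\varphi_0)$ and $y_2=\rho\sin(\varphi-\varphi_0)$ solve $\ddot y+y=\delta y$. They have Wronskian one, and $\langle u^2y_i^2\rangle=\frac12$.

For $\nu=1,3,\dots$, let $G_\nu$ be the $2\times2$ Gram matrix of their Fourier components of frequency $\nu$, and let $d_\nu=\sqrt{\det G_\nu}$. Then
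$$
X=\sum\operatorname{tr}G_\nu,\qquad B=\sum(\nu^2-1)\operatorname{tr}G_\nu,\qquad 1=\sum\pm2\nu d_\nu,
$$
where the last identity is the averaged Wronskian. Therefore
$$
\operatorname{tr}G_1\ge X-\frac B8,\qquad d_1\le\frac12+j,\qquad j:=\sum_{\nu\ge3}\nu d_\nu\le\frac{3B}{16}. \tag{S7}
$$

In the rest of this subsection assume $c\le c_1$, with $1\le c_1\le9/4$. Put $\gamma=4\Pi/c_1-1\ge7/9$ and
$$
N=2\Pi I-\sum_\nu\big[3+\gamma(\nu^2-1)\big]G_\nu .
$$
Choose $\varphi_0$ so that $N=\operatorname{diag}(n_1,n_2)$. For $l_1,l_2>0$, let
$$
Z=l_1y_1+il_2y_2,\qquad R=|Z|,
$$
$$
B_Z=\langle|\dot Z|^2-|Z|^2\rangle\ge0,\qquad Q=\langle\dot R^2\rangle-4\operatorname{Var}R\ge0 .
$$
The argument of $Z$ has derivative $l_1l_2/R^2$, whose mean is one. Thus
$$
\langle\dot R^2\rangle=B_Z+\langle R^2\rangle-l_1l_2, \tag{S8}
$$
and $4\langle R\rangle^2=3\langle R^2\rangle+l_1l_2-B_Z+Q$. On the other hand, (S5) gives $\langle R\rangle^2\le\Pi\,[\frac12(l_1^2+l_2^2)-B_Z/c_1]$. Combining these,
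$$
n_1l_1^2+n_2l_2^2=2\Pi(l_1^2+l_2^2)-3\langle R^2\rangle-\gamma B_Z\ge l_1l_2+Q. \tag{S9}
$$
Hence $N$ is positive definite and $\varpi:=2\sqrt{\det N}-1\ge0$. Taking $l_1=l_2$ also gives
$$
\Pi\ge\Pi_1:=1+\tfrac34x .
$$

For $\nu\ge3$ we have $3+\gamma(\nu^2-1)\ge\gamma_1\nu$, where $\gamma_1=1+8\gamma/3\ge3$. Since $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices,
$$
4\Pi^2-6\Pi\operatorname{tr}G_1+9d_1^2=\det(2\Pi I-3G_1)\ge\Big(\frac{1+\varpi}2+\gamma_1j\Big)^2 .
$$
By (S7), this gives $6\Pi\operatorname{tr}G_1\le4\Pi^2+2-\varpi/2+(9-\gamma_1)j$. Writing $\Phi(\Pi)=(2\Pi^2+1)/(3\Pi)$, we obtain
$$
X\le\Phi(\Pi)+\Big[\frac18+\frac13\Big(\frac1\Pi-\frac1{c_1}\Big)_+\Big]B-\frac{\varpi}{12\Pi}. \tag{S10}
$$

Suppose in addition that $1+M\ge U+\ell B$ for some $U,\ell>0$, and put $\Pi_0=\Psi/U\ge\Pi$. Then
$$
\ell B\le\frac{U(\Pi_0-\Pi)}{\Pi},\qquad \Phi(\Pi_0)-\Phi(\Pi)=\frac{\Pi_0-\Pi}3\Big(2-\frac1{\Pi\Pi_0}\Big).
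$$
So (S10) implies
$$
\beta B+\frac{\varpi}{12\Pi}\le\Phi(\Pi_0)-X,\qquad
\beta:=\frac{\ell}{3U}\Big(2\Pi_1-\frac1{\Pi_0}\Big)-\frac18-\frac13\Big(\frac1{\Pi_1}-\frac1{c_1}\Big)_+. \tag{S11}
$$

#### C. Small amplitudes: $0<x\le1/4$

**Step 1: a lower bound on $W$.** We use a transport estimate of the kind studied in Ref. [15]. Let $\dot\psi=q/a-1$ and $\langle q\psi\rangle=0$. Since $\langle\psi^2\dot\psi\rangle=0$, we have $\langle\psi^2\rangle=\langle q\psi^2\rangle/a$. Wirtinger's inequality in the time $\int q\,dt/a$ then gives
$$
4\langle\psi^2\rangle\le\langle a\dot\psi^2/q\rangle=P-1 .
$$
Consequently,
$$
x+\frac m{1+m}\le X-\frac{\langle qf\rangle}a=\langle\dot f\psi\rangle\le\sqrt{W(P-1)}\le W+\frac{\Psi-1}4,
$$
that is,
$$
W\ge\frac m{1+m}+\frac{3x^2}{2(1+8x)}. \tag{S12}
$$

**Step 2: an upper bound on $c$.** Take $h=(2f-1)_+$ and $H=h^2-1=4f(f-1)-(1-2f)_+^2$. Then $\langle h\rangle\ge1+2x$ and $\langle u^2H\rangle\le0$. By (S5),
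$$
\langle\delta H\rangle\ge a\Big(\frac{(1+2x)^2}\Psi-1\Big)\ge c(1+m)\,\frac{x^2(10+32x)}{1+12x+26x^2}. \tag{S13}
$$
For the opposite estimate, put $k_4=\langle(u-2+f)^2\rangle=m+S+x^2-2x$. Since $(u^2-1)(1-2f)_+^2\le(u-2+f)^2$, Eq. (S2) gives
$$
\langle\delta H\rangle\le4(S+x^2+x)+k_4-\langle\omega\dot f^2\rangle .
$$
Here $\omega=3-u$ for $u\le2$, and $\omega=u^2/4$ for $u\ge2$. We claim that
$$
\omega\ge\tfrac34+\tfrac1{20}(6-u^2)_+^2 .
$$
For $u\le2$ the difference is $(u-1)^2(9-2u-u^2)/20\ge0$. For $u\ge2$ the claim follows from $\omega\ge1$.

Let $g=6f+u$. Let $\tilde g$ equal $g$ where $u\le\sqrt6$, and equal the minimum value $2\sqrt6$ elsewhere. Wirtinger's inequality gives $\langle\omega\dot f^2\rangle\ge3W+\frac15\operatorname{Var}\tilde g$. Moreover $0\le g-\tilde g\le u-2+f$, and $\tilde g\le\langle\tilde g\rangle$ wherever $g\ne\tilde g$. Hence
$$
36S-12x+m=\operatorname{Var}g\le\operatorname{Var}\tilde g+k_4 .
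$$
Collecting terms, and then using (S3) and (S12),
$$
\langle\delta H\rangle\le m+4x+\tfrac{26}5x^2-2S-3W\le\frac{3m^2}{1+m}-\frac{2(m-x)^2}m+Cx^2, \tag{S14}
$$
where $C=\frac{26}5-\frac9{2(1+8x)}\le3(1+x)$.

The right side of (S14) is at most $6x^2(1+m)$. To see this, note that $m\le P-1<1$ by (S6).

- If $m\ge x$, apply Cauchy–Schwarz to $m=x+(m-x)$. It bounds the first two terms by $6x^2/(2-m)\le3x^2(1+m)$, and $C\le3(1+m)$.
- If $m\le x$, the right side is at most $3mx+3x^2(1+x)\le3x^2(2+m)$.

Comparison with (S13) yields
$$
c\le\frac{6(1+12x+26x^2)}{10+32x}\le c_1:=1+\tfrac72x .
$$

**Step 3: the determinant inequality.** Since $(1+2x)^2>\Psi$, the test $h=2f-1$ gives $\Gamma+B>0$. Thus $2W\le X^2-1+B$. By (S4), $1+M\ge U+\ell B$ with
$$
U=\frac{2+3x}{2+x},\qquad\ell=\frac4{c_1(2+x)}-\frac2{(2+x)^2}.
$$
Here
$$
\Pi_0=1+\frac{x(6+40x+26x^2)}{2+19x+24x^2}\in[1+2x,\,1+3x].
$$
With $U\le1+x$, this gives $(2\Pi_1-1/\Pi_0)/U\ge1+\frac75x$. Also $\ell\,(1+\frac75x)\ge(2+\frac85x)/c_1-\frac8{15}$. Therefore
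$$
3\beta\ge\frac{3+\frac85x}{1+\frac72x}-\frac8{15}-\frac38-\frac1{1+\frac34x}.
$$
The right side decreases on $[0,\frac14]$. It exceeds $0.06$ at $x=1/4$ and $0.8$ at $x=1/25$. Direct expansion gives
$$
\Phi(\Pi_0)-X=\frac{x^2(2-37x-326x^2-1306x^3-520x^4)}{3\Pi_0(2+19x+24x^2)^2}.
$$
For $x\ge1/25$ this is negative, contradicting (S11). For $x<1/25$ we have $\beta\ge1/4$, and (S11) gives
$$
3B+\varpi\le\frac{2x^2}{1+19x}\le0.08\,x. \tag{S15}
$$

**Step 4: the remaining case $x<1/25$.** We show that $R$ and $R^2$ cannot both be as close to sinusoidal as (S15) demands. Choose $l_1l_2=1$ and $l_1^2=\sqrt{n_2/n_1}$. The left side of (S9) is then $1+\varpi$, so $Q\le\varpi$.

We have $\Pi\le1+3x$, hence $\gamma\le3$ and $\Phi(\Pi)-1\le1.12(\Pi-1)/3$. By (S10) and (S15), $\Phi(\Pi)-1\ge x-x/75$. Thus $\Pi\ge1+2.6x$. It follows that
$$
1+7.3x\le\operatorname{tr}N=4\Pi-3X-\gamma B\le1+9x,
$$
$$
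2+14x\le l_1^2+l_2^2=\frac{2\operatorname{tr}N}{1+\varpi}\le2+18x<3 .
$$
In particular $B_Z\le3B$. The equality in (S9) now gives
$$
1+12x\le\langle R^2\rangle\le1+19x .
$$

Let $R_1$ be the amplitude of the frequency-2 component of $R$. The higher components of $R$ have mean square at most $Q/12$. By (S8),
$$
\frac{R_1^2}4\ge\frac{\langle R^2\rangle-1}8-\frac Q6\ge1.48\,x .
$$
Consider $I_4=|\langle R^2e^{-4it}\rangle|$. Removing the higher components of $R$ turns this number into $R_1^2/4$, and changes it by at most $2\sqrt{\langle R^2\rangle Q/12}$. On the other hand $R^2=|Z|^2$. Removing the components of $Z$ with $\nu\ge3$ turns $I_4$ into zero, and changes it by at most $2\sqrt{\langle R^2\rangle B_Z/8}$. Hence, by (S15),
$$
\frac{R_1^2}4\le\sqrt{\langle R^2\rangle}\Big(\sqrt{\tfrac{\varpi}3}+\sqrt{\tfrac{3B}2}\Big)\le\sqrt{\tfrac56\langle R^2\rangle(3B+\varpi)}\le\sqrt{\tfrac53}\,x<1.3\,x .
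$$
This is a contradiction.

#### D. Intermediate amplitudes: $1/4<x\le2$

Put
$$
\sigma=\frac{(2+3x)^2}\Psi-4=\frac{9x^2-2x}{1+\frac72x}.
$$
Then $\sigma>0$ and $\sigma\ge2x-0.55$. The test $h=3f-1$ gives
$$
9\Gamma+6B-3A\ge c\,[3m+\sigma(1+m)] .
$$
By (S3), $2(x+B)\le m+A+W$ and $\Gamma\le X^2-1-2W$. Hence
$$
15W+c\,[3m+\sigma(1+m)]\le12x+9x^2+3m. \tag{S16}
$$

Suppose $c>9/4$. Using $W\ge x^2/m$ and minimizing over $m$, we get $12x+9x^2-\frac94\sigma>x\sqrt{225+135\sigma}$. Therefore
$$
7.5+9x+\frac{1.2375}x>\sqrt{150.75+270x}.
$$
This fails at $x=1/4$ and at $x=2$. The left side is convex and the right side concave, so it fails throughout. Thus $c\le c_1:=9/4$.

Equations (S4) and (S16) now give
$$
M(4x+3x^2+M)\ge5\big(x+\tfrac49B\big)^2 .
$$
Write $M=5xy/(5+3x)$ and $b=4B/(9x)$. Then $y(4+3x+y)\ge(5+3x)(1+b)^2$. This forces $y\ge1$, then $y(4+y)\ge5(1+b)^2$, and finally $y\ge1+\frac53b$. So (S11) applies with
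$$
U=\frac{5+8x}{5+3x},\qquad\ell=\frac{100}{27(5+3x)} .
$$
By concavity and evaluation at the endpoints, $2\Pi_1-1/\Pi_1\ge0.215(5+8x)$ on $[\frac14,2]$. Since $\Pi_0\ge\Pi_1\ge19/16$,
$$
\beta\ge\frac{21.5}{81}-\frac18-\frac13\Big(\frac{16}{19}-\frac49\Big)>0 .
$$
But
$$
\Phi(\Pi_0)-X=-\frac{x\,(25-75x+81x^2+63x^3)}{6\Pi_0(5+8x)^2}<0,
$$
which contradicts (S11).

#### E. Large amplitudes: $x>2$

Now $\Psi=4X-3$. Put $U=(3X-1)/(X+1)$ and $\Lambda=X+\sqrt{X^2-1}$. For $X\ge3$,
$$
U\ge2,\qquad XU\ge\tfrac23\Psi,\qquad\Lambda\ge1.94X,\qquad\Lambda\ge2(X^2-1)/X. \tag{S17}
$$

The test $h=f$ gives
$$
0<c\Big(\frac{X^2(1+m)}\Psi-1\Big)\le\Gamma\le X^2-1-2S .
$$
Write the right side as $\theta(X^2-1)$, with $0<\theta<1$, and put $y=\theta/(2-2\theta)$. By (S3), $m\ge(U-1)/(1-\theta)$, so $1+m\ge U(1+y)$. The factor multiplying $c$ above is then at least $X(1+y)/3$, and
$$
c\le\frac{3\theta\Lambda}{2(1+y)}. \tag{S18}
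$$
Hölder's inequality gives $\langle\rho\rangle^2\ge X^3/\langle f^2\rangle\ge2X/3$. With (S6) and (S17), this implies $B\le5c/9$.

Choose $\varphi_0$ to maximize the amplitude $\mathcal A$ of the frequency-1 component of $y_1$. By (S7),
$$
\mathcal A^2=\operatorname{tr}G_1+\sqrt{(\operatorname{tr}G_1)^2-4d_1^2}\ge X-\frac B8+\Big(1-\frac B{2x}\Big)\sqrt{X^2-1}\ge\Lambda-\frac56B .
$$
Let $B_1=\langle\dot y_1^2-y_1^2\rangle$. Pairing $y_1$ with the sign of its frequency-1 component gives
$$
\langle|y_1|\rangle\ge\frac2\pi\mathcal A-\epsilon\sqrt{B_1},\qquad
\epsilon^2=\frac8{\pi^2}\sum_{\nu=3,5,\dots}\frac1{\nu^2(\nu^2-1)}<\frac8{60\pi^2}.
$$
The test $h=|y_1|$ gives $\langle|y_1|\rangle^2\le(P/a)(c/2-B_1)$. By Cauchy–Schwarz, $(2\mathcal A/\pi)^2\le(P/a+\epsilon^2)\,c/2$. Therefore, using (S18),
$$
P\ge\frac8{\pi^2}(1+m)(\Lambda-0.48\,c)\ge\frac8{\pi^2}\,U\Lambda\,(1+y-0.72\,\theta).
$$
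The last factor has minimum $0.98$, attained at $\theta=1/6$. By (S17),
$$
P\ge0.81\times1.94\times0.98\times\tfrac23\,\Psi>\Psi .
$$
This contradiction completes the proof of Lemma 2. ∎

## References

[1] X.-J. Wang, Physiol. Rev. **90**, 1195 (2010).

[2] N. Brunel and V. Hakim, Chaos **18**, 015113 (2008).

[3] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[4] D. Pazó and E. Montbrió, Phys. Rev. Lett. **116**, 238101 (2016).

[5] F. Devalle, E. Montbrió, and D. Pazó, Phys. Rev. E **98**, 042214 (2018).

[6] F. Devalle, A. Roxin, and E. Montbrió, PLoS Comput. Biol. **13**, e1005881 (2017).

[7] I. Ratas and K. Pyragas, Phys. Rev. E **98**, 052224 (2018).

[8] L. Bîrdac, A. Fikl, E. Kaslik, and R. Mureşan, arXiv:2607.17645 (2026).

[9] W. Magnus and S. Winkler, *Hill's Equation* (Interscience, New York, 1966).

[10] V. A. Marchenko and I. V. Ostrovskii, Math. USSR Sb. **26**, 493 (1975).

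[11] R. Johnson and J. Moser, Commun. Math. Phys. **84**, 403 (1982).

[12] P. Clusella and E. Montbrió, Phys. Rev. E **109**, 014229 (2024).

[13] S. Kotani, in *Stochastic Analysis (Katata/Kyoto, 1982)* (North-Holland, Amsterdam, 1984), p. 225.

[14] R. A. Horn, Proc. Amer. Math. Soc. **18**, 782 (1967).

[15] B. Jourdain, Electron. Commun. Probab. **17**, no. 43 (2012).
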